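# Core-Sets for Enclosing Balls With Arbitrarily Constrained Centers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized core vector machine (CVM) solves a minimum enclosing ball (MEB) problem whose center must lie in a hyperplane. It scales well because this problem has core-sets whose size depends neither on the number of points nor on the dimension. In this paper, we determine which other constraints on the center preserve this property. To every family of closed constraint sets in Euclidean spaces we attach a number $\theta\in[0,1]$, its *hollowness*. We prove that the infimum of the factors within which subsets of bounded size approximate the optimal radius is exactly $\sqrt{1+\theta^2}$. Core-sets of bounded size exist for every accuracy $\epsilon$ if and only if $\theta=0$. In that case the CVM iteration, with exactly solved subproblems, finds one. We then determine the worst-case core-set size, for small $\epsilon$, under two nonconvex constraints. It is $\Theta(\epsilon^{-2s})$ for $s$-sparse centers with $s$ fixed, and $\exp\Theta(r^2/\epsilon^2)$ for matrix centers of rank at most $r$. If only the radius has to be approximated, the sizes drop to $\Theta(\epsilon^{-s})$ and $\exp\Theta(r^2/\epsilon)$.**

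***Index Terms*—Approximation algorithms, core-sets, core vector machines (CVMs), low-rank matrices, lower bounds, minimum enclosing ball (MEB), sparsity.**

## I. Introduction

Many training problems in machine learning can be written as the search for a smallest ball around the data. The core vector machine (CVM) [1] exploits this through *core-sets*: the minimum enclosing ball (MEB) of any point set is determined, up to a factor $1+\epsilon$, by $O(1/\epsilon)$ of its points [2]–[4]. Tsang, Kwok, and Zurada [5] showed that such a bound persists when the center is confined to a hyperplane. Their *center-constrained* MEB problem brought regression, ranking, and arbitrary kernels within reach of the CVM.

In these reductions the center plays the role of the weight vector. Requirements on the model, such as sparsity, low rank, or quantized weights, are therefore constraints on the center, and many of them are nonconvex. How far can the result of [5] be extended?

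Earlier work gives partial answers. A subset of bounded size approximates the furthest-point distance from every center within $\sqrt2+\epsilon$ [6], [7], so this factor is available under any constraint. Abbasi *et al.* [8] introduced the $\epsilon$-scatter dimension, which counts the rounds of a game between centers and violating points. They bounded it, or an algorithmic variant, for unconstrained Euclidean centers, for doubling metrics, and for several graph metrics. Core-sets for graph metrics are developed in [9] and [10]. Dimension-free Helly theorems are known for convex sets [11], [12], and the exact Helly number of Hamming balls is found in [13]. To our knowledge, the following questions have remained open.

1) Which constraint sets in high dimension admit core-sets of bounded size?
2) When they do not exist, what factor can be achieved?
3) How large must core-sets be for sparse or low-rank centers?

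In this paper, we answer the first two questions with a single geometric quantity. The only obstruction is a large, nearly orthogonal system of admissible centers around a point that is far from being admissible. The relative distance $\theta$ of that point from the constraint set gives the exact threshold $\sqrt{1+\theta^2}$ for approximating the radius. Our answer to the third question is in Table I.

Section II reviews the problem and the CVM iteration. Section III introduces hollowness and states the general results. Section IV treats sparse and low-rank centers, and Section V concludes. The theorems are proved in the Appendix.

**TABLE I.** Worst-case sizes over all dimensions, for small $\epsilon$

| constraint on the center | approximating the radius | core-set |
|---|---|---|
| none, or a hyperplane [3]–[5] | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| $s$-sparse, $s$ fixed (Theorem 3) | $\Theta(\epsilon^{-s})$ | $\Theta(\epsilon^{-2s})$ |
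| rank at most $r$ (Theorem 4) | $\exp\Theta(r^2/\epsilon)$ | $\exp\Theta(r^2/\epsilon^2)$ |
| hollowness $\theta$, with $1+\epsilon<\sqrt{1+\theta^2}$ (Theorem 1) | unbounded | unbounded |

## II. The Center-Constrained MEB Problem

### A. Core-Sets and Witnesses

A *constraint set* is a nonempty closed set $C\subseteq\mathbb R^d$. We write $B(z,a)$ for the closed ball with center $z$ and radius $a$, and a prime for the transpose. For a finite nonempty set $Q\subset\mathbb R^d$, let
$$f_Q(c)=\max_{x\in Q}\|x-c\|,\qquad R(Q)=\min_{c\in C}f_Q(c).$$
Any minimizer is an *optimal center* of $Q$. Data sets $S$ are always finite and nonempty. A nonempty subset $Q\subseteq S$ is

1) an *$\epsilon$-core-set* if $f_S(c)\le(1+\epsilon)R(Q)$ for some optimal center $c$ of $Q$;
2) a *$\rho$-witness* if $R(S)\le\rho R(Q)$.

The first notion is the one used in [5]. The second is weaker, since every $\epsilon$-core-set is a $(1+\epsilon)$-witness.

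Let $\mathcal C$ be a nonempty family of constraint sets, possibly of different dimensions. Let $N(\mathcal C,\epsilon)$ be the supremum, over all $C\in\mathcal C$ and all $S$, of the size of a smallest $\epsilon$-core-set. Define $W(\mathcal C,\epsilon)$ in the same way for $(1+\epsilon)$-witnesses. The *approximation threshold* of the family is
$$\rho(\mathcal C)=\inf\{1+\epsilon:\ \epsilon>0,\ W(\mathcal C,\epsilon)<\infty\}.$$

### B. Constrained Models as MEB Problems

The reduction of [5] appends a height $\delta_i$ to each point $x_i$ and keeps the center at height zero. Take $\delta_i^2=\eta-\|x_i\|^2$ with $\eta$ large enough, and use the constraint set $C\times\{0\}$. The squared radius is then
$$\eta+\min_{c\in C}\Big(\|c\|^2-2\min_i c'x_i\Big).$$
Suppose that the $x_i$ are training patterns multiplied by their labels, and that $C$ is a cone containing a separating vector. This expression is then $\eta$ minus the squared maximum margin over the weight vectors in $C$. The case $C=\mathbb R^d$ is the hyperplane constraint of [5].

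### C. The CVM Iteration

The iteration of [1]–[5] makes sense for any constraint set.

**Algorithm 1**

Step 1): Choose any $x_1\in S$. Set $S_1=\{x_1\}$ and $t=1$.

Step 2): Compute $R_t=R(S_t)$ and any optimal center $c_t$ of $S_t$.

Step 3): Let $x_{t+1}\in S$ be furthest from $c_t$. If $\|x_{t+1}-c_t\|\le(1+\epsilon)R_t$, return $S_t$.

Step 4): Set $S_{t+1}=S_t\cup\{x_{t+1}\}$, increase $t$ by one, and go to Step 2).

The output is an $\epsilon$-core-set. We assume that Steps 2) and 3) are exact. We count iterations only, as Step 2) can be expensive when $C$ is nonconvex.

## III. General Constraints on the Center

### A. Motivating Example

Let $C=\{e_1,\dots,e_d\}$ be the standard basis and $S=\{-e_1,\dots,-e_d\}$, a configuration also used in [8]. Then $R(S)=2$, while every proper subset has radius $\sqrt2$. No point can be discarded if a factor below $\sqrt2$ is wanted.

The difficulty is not nonconvexity as such. We will see that adding the single point $0$ to $C$ restores core-sets of bounded size for all data. What matters is how far the common origin of many orthogonal centers lies from $C$.

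### B. Hollowness

Let $k\ge2$ be an integer and $0<\tau\le1/2$. A *$(k,\tau)$-star* in $C$, with *apex* $z\in\mathbb R^d$ and *radius* $a>0$, is a list $c_1,\dots,c_k\in C$ such that
$$\|c_i-z\|\le a,\qquad (c_i-z)'(c_j-z)\le\tau a^2\quad(i\ne j).$$
Repetitions are allowed. Define
$$\theta_{k,\tau}(C)=\sup_{(k,\tau)\text{-stars}}\frac{\operatorname{dist}(z,C)}{a},\qquad 
\theta(\mathcal C)=\inf_{k,\tau}\ \sup_{C\in\mathcal C}\theta_{k,\tau}(C).$$
We call $\theta(\mathcal C)\in[0,1]$ the *hollowness* of $\mathcal C$. It is invariant under rescaling. By monotonicity, the infimum is the limit as $k\to\infty$ and $\tau\to0$. A bounded orthogonal sequence in Hilbert space converges weakly to zero, so hollowness can be read as a finite measure of the failure of weak closedness.

Expanding the square shows that every star satisfies
$$\Big\|\frac1k\sum_i c_i-z\Big\|\le\omega a,\qquad \omega=\sqrt{\tau+1/k}.\tag{1}$$
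In particular, allowing heights does not change the hollowness. The apex of a star in $C\times\{0\}$ is within $\omega a$ of the hyperplane, and its projection is an apex for the same list.

### C. Properties

For $0<\epsilon\le1$, put $h=\lceil2\tau^{-2}\ln(8/\epsilon)\rceil$.

*1) The Exact Threshold:* Our main result is a lower bound valid for every constraint set, together with a matching upper bound.

**Theorem 1:** Every family of constraint sets satisfies
$$\rho(\mathcal C)=\sqrt{1+\theta(\mathcal C)^2}.$$
More precisely, the following hold for each constraint set $C$.

1) If $C$ has a $(k,\tau)$-star with $\operatorname{dist}(z,C)\ge\theta a>0$, then there is an $S$ with $R(S)>0$ such that
$$R(S)\ge(1-\sqrt{2\tau})\sqrt{1+\theta^2}\;R(Q)\quad\text{for all }Q\subseteq S\text{ with }1\le|Q|\le\tau k.$$
2) For $0<\epsilon\le1$, every $S$ has a $\big(\sqrt{1+\theta_{k,\tau}(C)^2}+\epsilon\big)$-witness of size at most $18\epsilon^{-2}k^h$.

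*2) Bound on the Number of Iterations:* If a family has bounded witnesses at every accuracy, then Algorithm 1 already finds bounded core-sets.

**Theorem 2:** Let $0<\epsilon\le1$. If $\theta_{k,\tau}(C)\le\epsilon/16$, then Algorithm 1 stops within $O(\epsilon^{-2}k^h)$ iterations on every $S$. Consequently, the following are equivalent.

1) $\theta(\mathcal C)=0$.
2) For each $\epsilon>0$, the number of iterations is bounded uniformly over $C\in\mathcal C$ and $S$.
3) $N(\mathcal C,\epsilon)<\infty$ for each $\epsilon>0$.
4) $W(\mathcal C,\epsilon)<\infty$ for each $\epsilon>0$.

## IV. Example Applications to Other Constraints

### A. Convex Pieces, Normalization, and Quantization

If $C$ is a union of $q$ convex sets, one of them contains at least $k/q$ members of any star. Applying (1) to these members gives $\theta_{k,\tau}(C)\le\sqrt{\tau+q/k}$. For fixed $q$, the hollowness is therefore zero.

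In contrast, the unit spheres, the cubes $\{\pm1\}^d$, and the lattices $\mathbb Z^d$ each form a family of hollowness one as $d$ ranges over all dimensions. For the sphere, take an orthonormal basis with apex $0$. For the cube, take the rows of a Hadamard matrix with apex $0$. For the lattice, take the corresponding vertices of $\{0,1\}^d$ with apex $(1/2,\dots,1/2)$. Thus normalized or quantized centers have threshold exactly $\sqrt2$.

Every threshold in $[1,\sqrt2]$ occurs. Fix $\theta\in[0,1]$, and let $C_d=\{\theta e_0,e_1,\dots,e_d\}\subset\mathbb R^{d+1}$. The stars $e_1,\dots,e_d$ with apex $0$ show that the hollowness is at least $\theta$. For the reverse inequality, consider any star with $k\ge3$.

- If a member is repeated, then $\operatorname{dist}(z,C_d)\le\sqrt\tau\,a$.
- Otherwise $a\ge1/\sqrt2$ and the centroid has norm at most $1/\sqrt k$, so (1) gives $\|z\|\le3\omega a$. Since $1\le a+\|z\|$, we get $\operatorname{dist}(z,C_d)\le\theta+\|z\|\le(\theta+6\omega)a$.

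The hollowness is thus $\theta$. The case $\theta=0$ is the repaired example of Section III-A.

### B. Sparse Centers

Let $\mathcal C^{\rm sp}_s$ consist of the sets $\{c\in\mathbb R^d:|\operatorname{supp}c|\le s\}$ for all $d\ge s$. Each is a union of $\binom ds$ subspaces, so treating the pieces separately gives a bound that grows with $d$. This dependence can be removed.

**Theorem 3:** There are absolute constants $\kappa,K,\epsilon_0>0$ such that, for all $s\ge1$ and $0<\epsilon\le\epsilon_0$, with $\ell=\min\{s,\ln(1/\epsilon)\}$,
$$\Big(\frac{\kappa}{\ell^2\epsilon}\Big)^{s}\le W(\mathcal C^{\rm sp}_s,\epsilon)\le\Big(\frac K\epsilon\Big)^{s},\qquad
\Big(\frac{\kappa}{\ell\epsilon}\Big)^{2s}\le N(\mathcal C^{\rm sp}_s,\epsilon)\le\Big(\frac K\epsilon\Big)^{2s}.$$

Already for $s=1$, core-sets need order $1/\epsilon^2$ points, although order $1/\epsilon$ points determine the radius. The upper bounds are constructive. They only require solving problems of the type in [5] with at most $s$ free coordinates.

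### C. Low-Rank Centers

Let $\mathcal C^{\rm rk}_r$ consist of the sets of real $p\times q$ matrices of rank at most $r$, for all $p$ and $q$, with the Frobenius norm.

**Theorem 4:** There are absolute constants $\kappa,K,\epsilon_0>0$ such that, for all $r\ge1$ and $0<\epsilon\le\epsilon_0$,
$$e^{\kappa r^2/\epsilon}\le W(\mathcal C^{\rm rk}_r,\epsilon)\le e^{Kr^2/\epsilon},\qquad
e^{\kappa r^2/\epsilon^2}\le N(\mathcal C^{\rm rk}_r,\epsilon)\le e^{Kr^2/\epsilon^2}.$$
Moreover, Algorithm 1 stops within $e^{Kr^2/\epsilon^2}$ iterations.

Both families therefore have hollowness zero. Nevertheless, even for rank one, no selection rule gives core-sets of size polynomial in $1/\epsilon$.

## V. Conclusion

The hyperplane constraint of the generalized CVM can be replaced by any family of hollowness zero, and by no other family, if core-sets are to stay bounded at every accuracy. Positive hollowness $\theta$ gives the threshold $\sqrt{1+\theta^2}$ for the radius. Within hollowness zero, the cost ranges from $1/\epsilon$ for a hyperplane to an exponential for low rank.

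Three points are not settled here. The sparse bounds differ by powers of $\ell$ in the base when $s$ grows. For positive hollowness, we determine the threshold for witnesses, which is only a lower bound on the threshold for core-sets. Finally, our iteration bounds do not cover inexact subproblem solvers or the probabilistic speedup used in [5].

## Appendix
## Proofs

The *ordinary radius* of a nonempty bounded set is the radius of its unconstrained smallest enclosing ball. The *variance* of a distribution of centers $c$ with mean $z$ is $V=\mathbb E\|c-z\|^2$.

For every $z$, the triangle inequality gives
$$R(Q)\le f_Q(z)+\operatorname{dist}(z,C).\tag{2}$$
Also, $\mathbb E\|x-c\|^2=\|x-z\|^2+V$. Hence, if $\mathbb E\|x-c\|^2\le1+\zeta$ for all $x\in Q$, then
$$R(Q)\le1+\frac{\zeta-V}{2}+\operatorname{dist}(z,C).\tag{3}$$
We assume $R(S)>0$, since the upper bounds are trivial otherwise.

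### A. The Threshold

**Lemma 1:** Let $\emptyset\ne F\subseteq C\cap B(z,a)$, where $a>0$ and $\operatorname{dist}(z,C)>\theta_{k,\tau}(C)\,a$. Then $F$ is a union of fewer than $k$ sets of ordinary radius at most $a\sqrt{1-\tau^2}$.

*Proof:* Build a list $c_1,c_2,\dots$ in $F$, with repetitions allowed, keeping $(c_i-z)'(c_j-z)\le\tau a^2$ for $i\ne j$. By hypothesis, the list cannot reach length $k$. Once it cannot be extended, each $c\in F$ has an index $i$ with $(c-z)'(c_i-z)>\tau a^2$. For this index,
$$\|c-z-\tau(c_i-z)\|^2\le a^2-2\tau^2a^2+\tau^2a^2=(1-\tau^2)a^2.\qquad\blacksquare$$

*Proof of Theorem 1, part 1):* Normalize $z=0$ and $a=1$. Put $b=1/\theta$ and $\beta=\sqrt{2\tau}\le1$. Choose a finite set $\mathcal N$ of unit vectors such that every unit vector has inner product at least $1-\beta$ with one of them. Let $S=\{-bu:u\in\mathcal N\}$.

Every $c\in C$ has norm at least $\theta$, and $b+\theta\ge2$. Hence
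$$R(S)^2\ge b^2+\theta^2+2(1-\beta)=(b+\theta)^2-2\beta\ge(b+\theta)^2(1-\beta/2).$$

Fix $u\in\mathcal N$, and suppose that $n\ge1$ members of the star satisfy $u'c_i>\beta$. Their sum has norm greater than $n\beta$ and squared norm at most $n+n^2\tau$. Therefore $n<1/\tau$.

If $|Q|\le\tau k$, some $c_i$ thus satisfies $u'c_i\le\beta$ for every $-bu\in Q$. Using it as the center gives
$$R(Q)^2\le b^2+1+2b\beta\le(b^2+1)(1+\beta).$$
The claim follows because $(b+\theta)^2/(b^2+1)=1+\theta^2$ and $(1-\beta/2)/(1+\beta)\ge(1-\beta)^2$. ∎

*Proof of Theorem 1, part 2):* Write $\theta=\theta_{k,\tau}(C)$, and rescale so that $R(S)=\sqrt{1+\theta^2}+\epsilon$. We construct $Q$ with $R(Q)>1$.

Put any $x_1\in S$ into $Q$. We build a tree of subsets of $C$ with root $C\cap B(x_1,1)$. Empty sets are leaves. For a nonempty node $F$, let $B(z,a)$ be its unconstrained smallest enclosing ball. Then $a\le1$, and we put $b=\sqrt{1-a^2}$.

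*Case 1: some $x\in S$ has $D=\|x-z\|\ge b+\epsilon/2$.* Add $x$ to $Q$, and give $F$ the single child $F\cap B(x,1)$. Let $t=(D^2-b^2)/(2D^2)\in[0,1/2]$. Every $c$ in the child satisfies
$$\begin{aligned}\|c-(1-t)z-tx\|^2&=(1-t)\|c-z\|^2+t\|c-x\|^2-t(1-t)D^2\\&\le a^2-\frac{(D^2-b^2)^2}{4D^2}\le a^2-\frac{\epsilon^2}{16}.\end{aligned}$$

*Case 2: $f_S(z)<b+\epsilon/2$.* The Cauchy–Schwarz inequality gives $b+\theta a\le\sqrt{1+\theta^2}$. By (2),
$$a\ge\operatorname{dist}(z,C)>\theta a+\epsilon/2.$$
The children of $F$ are the sets supplied by Lemma 1.

The ordinary radius never increases along a path. Case 1 lowers its square by at least $\epsilon^2/16$, so it occurs at most $16\epsilon^{-2}+1$ times on a path. Case 2 requires $a>\epsilon/2$ and multiplies $a^2$ by at most $1-\tau^2$, so it occurs at most $h$ times.

The tree is therefore finite, with at most $k^h$ leaves, and $|Q|\le18\epsilon^{-2}k^h$. A point $c\in C$ with $f_Q(c)\le1$ would belong to the root, and to a child of every node containing it. This is impossible because the leaves are empty. ∎

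*Proof of the formula for $\rho(\mathcal C)$:* Part 2) gives $\rho(\mathcal C)\le\sqrt{1+\theta(\mathcal C)^2}$, which settles the case $\theta(\mathcal C)=0$. If $0<\theta<\theta(\mathcal C)$, then for every $k$ and $\tau$ some member of $\mathcal C$ satisfies the hypothesis of part 1). Let $k\to\infty$, then $\tau\to0$, and then $\theta\to\theta(\mathcal C)$. ∎

### B. The Number of Iterations

**Lemma 2:** Let $0<\epsilon\le1$ and $\zeta=\epsilon^2/128$. The iterations of Algorithm 1, except the first and last, can be divided into $O(\epsilon^{-2})$ phases. For each phase, after rescaling the space, the following hold.

1) Its centers lie in a ball of radius $2$.
2) Centers from different iterations are at distance at least $\epsilon/2$.
3) Every distribution on its centers satisfies $V\le\zeta+2\operatorname{dist}(z,C)$.

*Proof:* If there is a second iteration, then
$$R(S)\le\|x_2-c_1\|\le\|x_2-x_1\|+R_1\le3R_2.$$
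For $t\ge2$, the nondecreasing sequence $R_t^2$ thus stays in $[R(S)^2/9,R(S)^2]$. Divide this range into $O(1/\zeta)$ intervals whose endpoints have ratio at most $1+\zeta$. These define the phases.

Let a phase begin at $t_0$, and rescale so that $R_{t_0}=1$. Each of its centers is within $\sqrt{1+\zeta}$ of every point of $S_{t_0}$. This gives 1), and (3) with $Q=S_{t_0}$ gives 3). For $i<j$ in the phase, $\|x_{i+1}-c_i\|>1+\epsilon$, whereas $\|x_{i+1}-c_j\|\le\sqrt{1+\zeta}\le1+\epsilon/2$. This gives 2). ∎

*Proof of Theorem 2:* Let $F$ be any set of at least two centers from one phase. Its unconstrained smallest enclosing ball $B(z,a)$ has $a\ge\epsilon/4$. The point $z$ is a convex combination of points of $F$ on the boundary, so some distribution on $F$ has mean $z$ and variance $a^2$. By Lemma 2,
$$\operatorname{dist}(z,C)\ge(a^2-\zeta)/2>a^2/4\ge\epsilon a/16.$$
Hence Lemma 1 applies to $F$.

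Apply it repeatedly, starting from all centers of the phase. Since $2(1-\tau^2)^{h/2}<\epsilon/4$, only singletons remain after $h$ rounds. Each phase therefore has at most $k^h$ iterations.

This proves the bound and the implication 1)⇒2). The implications 2)⇒3)⇒4) are immediate, and 4)⇒1) follows from Theorem 1. ∎

### C. A Lower Bound for Cones

One construction gives all four lower bounds in Theorems 3 and 4.

**Lemma 3:** Let $C$ be a closed cone, not necessarily convex, and let $x_0$ be a unit vector. Assume that
$$a=\max\{x_0'u:u\in C,\ \|u\|=1\}\in(0,1/4].$$
Let $0<\gamma\le1/2$ and $\beta>0$. Suppose there is a distribution on the maximizers $u$ such that $\Pr(u'w>1-\gamma)\le\beta$ for every unit vector $w\in C$. Then there is an $S$ in which no subset of size less than $1/\beta$ is

1) a $(1+\epsilon)$-witness with $\epsilon\le\gamma^2a^2/100$, or
2) an $\epsilon$-core-set with $\epsilon\le\gamma a/4$.

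*Proof:* Put $R_0=\sqrt{1-a^2}$, and define $b>0$ by
$$b^2+a^2+2ab(1-\gamma)=R_0^2.$$
Then $7/8\le(b+a(1-\gamma))^2\le R_0^2$, so $2/3\le b\le R_0-a/2$.

Choose a finite set $\mathcal N$ of unit vectors of $C$ such that every unit vector of $C$ has inner product at least $1-\gamma/4$ with one of them. Let
$$S=\{x_0\}\cup\{-bw:w\in\mathcal N\}.$$
If $|Q|<1/\beta$, the union bound gives a maximizer $u$ with $u'w\le1-\gamma$ for all $-bw\in Q$. The center $au$ shows that $R(Q)\le R_0$.

On the other hand, every $c\in C$ of norm $t$ satisfies
$$\|x_0-c\|^2\ge R_0^2+(a-t)^2,\qquad f_S(c)^2\ge\psi(t):=b^2+t^2+2bt(1-\gamma/4).\tag{4}$$
The function $\psi$ is increasing, its slope on $[0,a]$ is at most $5/2$, and
$$\psi(a)=R_0^2+\tfrac32ab\gamma\ge R_0^2+\gamma a.$$
Use the first inequality in (4) when $t\le a-\gamma a/5$, and the second otherwise. This gives $R(S)^2\ge R_0^2+\gamma^2a^2/25$. Since $R_0\le1$ and $(1+\epsilon)^2\le1+3\epsilon$, claim 1) follows.

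For claim 2), suppose first that $x_0\notin Q$. The center $0$ gives $R(Q)\le b$, whereas $R(S)\ge R_0\ge(1+a/2)b$. So $Q$ is not an $\epsilon$-core-set. If $x_0\in Q$, then (4) shows that $R(Q)=R_0$ and that every optimal center $c$ of $Q$ has norm $a$. Thus $f_S(c)^2\ge R_0^2+\gamma a>(1+\epsilon)^2R(Q)^2$. ∎

### D. Sparse Centers

*Proof of Theorem 3, lower bounds:* Let $L$ be an integer with $16\le L\le\epsilon^{-2}$. Take $d=sL$ and $x_0=\mathbf 1/\sqrt d$, so that $a=1/\sqrt L$. Let $u=\mathbf 1_U/\sqrt s$, where $U$ is a uniformly random set of $s$ coordinates. Put $\gamma=1/(2\ell)$.

For an $s$-sparse unit vector $w$, we have $u'w\le\sqrt{|U\cap\operatorname{supp}w|/s}$. Thus $u'w>1-\gamma$ requires $|U\cap\operatorname{supp}w|\ge j$, where $j$ is the least integer exceeding $(1-1/\ell)s$. A fixed set of $j$ coordinates lies in $U$ with probability at most $L^{-j}$, so this event has probability at most $2^sL^{-j}$.

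If $\ell=s$, then $j=s$. If $\ell=\ln(1/\epsilon)$, then $L^{1/\ell}\le e^2$. In both cases Lemma 3 applies with $\beta=(15/L)^s$. Choose $L=\lfloor1/(400\ell^2\epsilon)\rfloor$ for witnesses and $L=\lfloor(8\ell\epsilon)^{-2}\rfloor$ for core-sets. Both values lie in the required range when $\epsilon_0$ is small. ∎

*Proof of Theorem 3, upper bounds:* Normalize $R(S)=1$. Fix $0<\zeta\le1/2$, and put $L=\lceil9/\zeta\rceil$. Choose $x_1\in S$, and let $J$ index its $s$ largest entries in absolute value. The remaining entries have norm $\operatorname{dist}(x_1,C)\le1$. As $S$ has diameter at most $2$,
$$\sum_{i\notin J}m_i^2\le9\qquad\text{for every }m\in\operatorname{conv}S.\tag{5}$$

For a set $T$ of at most $s$ coordinates, let $c_T$ minimize $f_S$ among vectors supported in $T$. Put $v_T=f_S(c_T)^2\ge1$. This is a convex problem. Its optimality condition and Carathéodory's theorem give a set $Q_T\subseteq S$ of at most $s+1$ points, all at squared distance $v_T$ from $c_T$, with a convex combination $m^T$ that agrees with $c_T$ on $T$. Averaging over this combination gives, for any $c$ with support $U$,
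$$f_{Q_T}(c)^2\ge v_T+\|c-c_T\|^2-2\sum_{i\in U\setminus T}m^T_ic_i.\tag{6}$$

We generate a collection $\mathcal T$ of supports, starting with all subsets of $J$. Whenever $T\in\mathcal T$, order the coordinates outside $J\cup T$ by decreasing $|m_i^T|$. For each $1\le j\le s-|T|$, include in $\mathcal T$ every union of $T$ with $j$ of the first $jL$ coordinates in this order.

For each $j$, there are at most $\binom{jL}{j}\le(eL)^j$ such unions. An integer $n$ has at most $2^n$ ordered decompositions into positive parts, so
$$|\mathcal T|\le2^s\sum_{n=0}^s(2eL)^n\le2(4eL)^s.$$
Thus $Q=\bigcup_{T\in\mathcal T}Q_T$ has at most $(16eL)^s$ points.

Now let $c\in C$ have support $U$. Choose $T\in\mathcal T$ maximal subject to $U\cap J\subseteq T\subseteq U$. By maximality, the $j$th element of $U\setminus T$ in the order for $T$ has position greater than $jL$. Its squared entry in $m^T$ is therefore at most the average of the squared entries in positions $(j-1)L+1,\dots,jL$. Summing and using (5), we get $\sum_{i\in U\setminus T}(m_i^T)^2\le\zeta$. By (6),
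$$f_Q(c)^2\ge v_T+\|c-c_T\|^2-2\sqrt\zeta\,\|c-c_T\|\ge v_T-\zeta.\tag{7}$$

It follows that $R(Q)^2\ge1-\zeta$. With $\zeta=\epsilon/2$, the set $Q$ is a $(1+\epsilon)$-witness.

If $c$ is an optimal center of $Q$, then $f_Q(c)^2\le1\le v_T$. Now (7) gives $v_T\le1+\zeta$ and $\|c-c_T\|\le2\sqrt\zeta$. Hence
$$\frac{f_S(c)}{R(Q)}\le\frac{\sqrt{1+\zeta}+2\sqrt\zeta}{\sqrt{1-\zeta}},$$
which is at most $1+\epsilon$ for $\zeta=\epsilon^2/25$. ∎

### E. Low-Rank Centers

In this subsection, $C$ is the set of $p\times q$ matrices of rank at most $r$. The Frobenius norm is $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$.

*Proof of Theorem 4, lower bounds:* Let $L\ge16$ be an integer. Take $p=q=n=rL$ and $x_0=I/\sqrt n$. A unit matrix of rank at most $r$ has trace at most $\sqrt r$, so $a=1/\sqrt L$. This value is attained by $u=O\Pi O'/\sqrt r$, where $\Pi$ is a fixed orthogonal projector of rank $r$ and $O$ is Haar distributed on $SO(n)$.

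We use concentration on $SO(n)$ [18, Th. 5.17]. For $n\ge3$, a function $g$ that is $\Lambda$-Lipschitz in the Frobenius norm satisfies $\Pr(g\ge\mathbb Eg+t)\le\exp(-\kappa_0nt^2/\Lambda^2)$, with an absolute constant $\kappa_0>0$.

For a unit matrix $w\in C$, the function $g(O)=\operatorname{tr}(u'w)$ is $2/\sqrt r$-Lipschitz. Its mean is $\sqrt r\operatorname{tr}(w)/n\le1/L\le1/4$. Lemma 3 thus applies with $\gamma=1/2$ and $\beta=\exp(-\kappa_0r^2L/64)$. Take $L=\lfloor1/(400\epsilon)\rfloor$ for witnesses and $L=\lfloor1/(64\epsilon^2)\rfloor$ for core-sets. ∎

For the upper bounds, we reweight a distribution on $C$ so that its mean is close to $C$. Reweighting toward a nearly rank-one mean was used by Barak, Kothari, and Steurer [14]. Reducing covariance at a bounded cost in entropy is a theme of [15]. The form we need is dimension-free, with an error measured against the remaining variance.

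**Lemma 4:** Let $\mu$ be a finitely supported distribution on $C$ whose support has diameter at most $\sigma>0$. There is a distribution $\nu\le\exp(2^{19}r^2/\sigma^2)\,\mu$ whose mean $z$ satisfies $\operatorname{dist}(z,C)\le\sigma^2/128$.

*Proof:* We first choose factorizations that are close to one another. Write $c=AB'$, where the $r$ columns of $A$ and $B$ are the left and right singular vectors, scaled by the square roots of the singular values. Add zero columns if necessary. Let
$$Z=\begin{bmatrix}A\\B\end{bmatrix},\qquad P=ZZ'.$$
The matrix $P$ is twice the positive part of $\begin{bmatrix}0&c\\c'&0\end{bmatrix}$. Taking the positive part is the projection onto the positive semidefinite cone, so it is nonexpansive.

Fix $c_0$ in the support, with matrices $Z_0$ and $P_0$. For every $c$ in the support, $P-P_0$ has rank at most $2r$ and norm at most $2\sqrt2\sigma$. Hence
$$\|P-P_0\|_*\le v^2:=4\sqrt r\,\sigma.$$
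The matrices $Z_0'Z$ and $P_0^{1/2}P^{1/2}$ have the same nonzero singular values, namely the square roots of the nonzero eigenvalues of $PP_0$. Minimizing over orthogonal $r\times r$ matrices $O$, we obtain
$$\min_O\|ZO-Z_0\|^2=\operatorname{tr}P+\operatorname{tr}P_0-2\|Z_0'Z\|_*\le\|P^{1/2}-P_0^{1/2}\|^2\le\|P-P_0\|_*.$$
The last step is the Powers–Størmer inequality for positive semidefinite matrices [16]. Replacing $Z$ by $ZO$ preserves $AB'$. We may therefore assume that $y=Z-Z_0$, regarded as a vector, has norm at most $v$ throughout the support.

Next, put $\lambda=\sigma^4/(2^{14}rv^2)$. The function
$$\xi\mapsto\ln\mathbb E_\mu e^{\xi'y}-\lambda\|\xi\|^2/2$$
attains its maximum. At a maximizer $\xi$, let $\nu$ be proportional to $e^{\xi'y}\mu$. The first- and second-order conditions are
$$\lambda\xi=\mathbb E_\nu y,\qquad\operatorname{Cov}_\nu(y)\preceq\lambda I.$$
In particular, $\|\xi\|\le v/\lambda$, so $\nu\le e^{2v^2/\lambda}\mu$. Here $2v^2/\lambda=2^{19}r^2/\sigma^2$.

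Finally, let $\bar A$ and $\bar B$ be the means under $\nu$. Let $a_l$ and $b_l$ be the columns of $A-\bar A$ and $B-\bar B$. Then
$$z=\bar A\bar B'+\sum_{l=1}^r\mathbb E_\nu a_lb_l',\qquad\bar A\bar B'\in C.$$
Since $\operatorname{Cov}_\nu(a_l)\preceq\lambda I$, the Cauchy–Schwarz inequality, applied to each entry of $b_l$, gives $\|\mathbb E_\nu a_lb_l'\|^2\le\lambda\mathbb E_\nu\|b_l\|^2$. Also, $\sum_l\mathbb E_\nu\|b_l\|^2\le v^2$. Therefore $\operatorname{dist}(z,C)\le v\sqrt{\lambda r}=\sigma^2/128$. ∎

**Lemma 5:** Let $0<\zeta\le1$, and let $\mu$ be a finitely supported distribution on $C$ whose support has diameter at most $4$. There is a distribution $\nu\le e^{K_0r^2/\zeta}\mu$, with $K_0$ an absolute constant, whose mean and variance satisfy
$$\operatorname{dist}(z,C)\le V/4+\zeta.$$

*Proof:* Start with $\sigma=4$ and apply Lemma 4. If the resulting distribution has $V\ge\sigma^2/32$, or if $\sigma^2\le\zeta$, then the required inequality holds and we stop.

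Otherwise, Markov's inequality shows that $B(z,\sigma/4)$ has probability at least $1/2$. Condition on this ball, which at most doubles the weights, and repeat with $\sigma/2$.

Every scale used satisfies $\zeta/4<\sigma^2\le16$. The logarithm of the total factor on the weights is thus at most $\sum_\sigma(\ln2+2^{19}r^2/\sigma^2)=O(r^2/\zeta)$. ∎

*Proof of Theorem 4, upper bound for core-sets:* Let $F$ be the set of centers in one phase of Lemma 2. Apply Lemma 5 to the uniform distribution on $F$, with $\zeta=\epsilon^2/128$. Part 3) of Lemma 2 gives $V\le\zeta+V/2+2\zeta$, so $V\le6\zeta<\epsilon^2/16$.

If all weights of $\nu$ were at most $1/2$, part 2) of Lemma 2 would give
$$V=\frac12\sum_{i,j}\nu_i\nu_j\|c_i-c_j\|^2\ge\frac{\epsilon^2}{8}\Big(1-\sum_i\nu_i^2\Big)\ge\frac{\epsilon^2}{16}.$$
So some weight exceeds $1/2$, and $|F|\le2e^{K_0r^2/\zeta}$. Summing over the $O(\epsilon^{-2})$ phases bounds the number of iterations by $e^{O(r^2/\epsilon^2)}$. ∎

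*Proof of Theorem 4, upper bound for witnesses:* Put $\zeta=\epsilon/2$ and $n=\lceil400\zeta^{-2}e^{2K_0r^2/\zeta}\rceil$. Rescale so that the largest value of $R(Q)$ over subsets of size at most $n+1$ is one. This value is positive because $R(S)>0$. It suffices to prove that $R(S)\le1+\epsilon$.

Fix $x_1\in S$. Then $S\subset B(x_1,2)$. Let $C_0=C\cap B(x_1,1)$, and define
$$H(x,c)=\max\{0,\|x-c\|^2-1\}.$$
For $x\in S$ and $c\in C_0$, we can write $\|x-c\|^2-1=y'w$ with
$$y=\big(x-x_1,\ 1,\ \|x-x_1\|^2-1\big),\qquad w=\big(-2(c-x_1),\ \|c-x_1\|^2,\ 1\big).$$
Here $\|y\|^2\le14$ and $\|w\|^2\le6$.

We use the Rademacher bound for linear classes [17, Ch. 26]. If $\phi$ is 1-Lipschitz and $y_1,\dots,y_n$ are independent copies of a vector $y$ of norm at most $D_1$, then
$$\mathbb E\sup_{\|w\|\le D_2}\Big(\mathbb E\phi(y'w)-\frac1n\sum_i\phi(y_i'w)\Big)\le\frac{2D_1D_2}{\sqrt n}.$$

Let $\pi$ be any distribution on $S$. Every sample of $n$ points, together with $x_1$, lies in a unit ball centered in $C_0$. That center has zero empirical loss $H$. Hence some $c\in C_0$ satisfies $\mathbb E_\pi H(x,c)\le20/\sqrt n$.

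Apply the minimax theorem to the convex hull of the compact set $\{(H(x,c))_{x\in S}:c\in C_0\}$. It yields a finitely supported distribution $\mu$ on $C_0$ with $\mathbb E_\mu H(x,c)\le20/\sqrt n$ for every $x\in S$.

Let $\nu$ be the reweighting of $\mu$ from Lemma 5. For every $x\in S$,
$$\mathbb E_\nu\|x-c\|^2\le1+\mathbb E_\nu H(x,c)\le1+\frac{20e^{K_0r^2/\zeta}}{\sqrt n}\le1+\zeta.$$
By (3), $R(S)\le1+(\zeta-V)/2+V/4+\zeta\le1+\epsilon$. Since $n+1=e^{O(r^2/\epsilon)}$, the proof is complete. ∎

## References

[1] I. W. Tsang, J. T. Kwok, and P.-M. Cheung, "Core vector machines: Fast SVM training on very large data sets," *J. Mach. Learn. Res.*, vol. 6, pp. 363–392, 2005.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk, "Approximate clustering via core-sets," in *Proc. ACM Symp. Theory Comput.*, 2002.

[3] M. Bădoiu and K. L. Clarkson, "Optimal core-sets for balls," *Comput. Geom.*, vol. 40, pp. 14–22, 2008.

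[4] P. Kumar, J. S. B. Mitchell, and E. A. Yıldırım, "Approximate minimum enclosing balls in high dimensions using core-sets," *ACM J. Exp. Algorithmics*, vol. 8, 2003.

[5] I. W. Tsang, J. T. Kwok, and J. M. Zurada, "Generalized core vector machines," *IEEE Trans. Neural Netw.*, vol. 17, no. 5, pp. 1126–1140, 2006.

[6] A. Goel, P. Indyk, and K. Varadarajan, "Reductions among high dimensional proximity problems," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001.

[7] P. K. Agarwal and R. Sharathkumar, "Streaming algorithms for extent problems in high dimensions," *Algorithmica*, vol. 72, pp. 83–98, 2015.

[8] F. Abbasi *et al.*, "Parameterized approximation schemes for clustering with general norm objectives," arXiv:2304.03146, 2023.

[9] R. Bourneuf and M. Pilipczuk, "Bounding ε-scatter dimension via metric sparsity," arXiv:2410.10191, 2024.

[10] K. Kluk, H. Le, W. Nadara, M. Pilipczuk, H. Tierno, and Vinayak, "A polynomial coreset for furthest neighbor in planar metrics," arXiv:2603.28100, 2026.

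[11] K. Adiprasito, I. Bárány, N. H. Mustafa, and T. Terpai, "Theorems of Carathéodory, Helly, and Tverberg without dimension," arXiv:1806.08725, 2018.

[12] G. Ivanov, "On Banach spaces with the Helly approximation property," arXiv:2603.22743, 2026.

[13] N. Alon, Z. Jin, and B. Sudakov, "The Helly number of Hamming balls and related problems," arXiv:2405.10275, 2024.

[14] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. ACM Symp. Theory Comput.*, 2017.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[17] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

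[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, U.K.: Cambridge Univ. Press, 2019.
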